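# The Price of Tractable Inheritance in Qualitative Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

System $Z^+$ uses few ranks and is tractable on Horn clauses, but it blocks inheritance to exceptional subclasses. Tan's cp-conditions restore inheritance. We ask how many distinct ranks a system needs in order to have both inheritance and tractability. For $n$ defaults, $2^n$ ranks suffice. Unless $\mathrm{NP}=\mathrm{RP}$, for every $\epsilon>0$ and infinitely many $n$, a cp-admissible system needs more than $2^{n^{1/2-\epsilon}}$ ranks to be tractable on Horn evidence (auxiliary atoms allowed). It needs more than $2^{n-n^{\epsilon}}$ to be tractable in every language with tractable satisfiability. Under the same assumption we determine what polynomially many ranks can offer. For $0<\alpha<1$, a Horn-tractable system can promise every subclass with at most $n^\alpha$ exceptions about $n^{1-\alpha}$ of the $n$ properties of its class, and no larger exponent is possible.

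## 1 Introduction

System $Z^+$ [Goldszmidt and Pearl, 1991, 1992] has two economies. It sorts the worlds into few ranks, and it is *semi-tractable*: its queries are easy in any language whose satisfiability problem is easy. Its weakness appears when birds are given $n$ typical properties. A bird that lacks one of them inherits none of the others.

Tan [1994] repaired this with *cp-conditions*, which penalize a world for each additional default that it falsifies, other things being equal. He selected the least ranking $\bar\kappa$ that obeys them, and left its complexity open. But $\bar\kappa$ is only one of many cp-admissible rankings. One might hope that another, with somewhat more ranks and well-chosen tie-breaking, would keep both economies of $Z^+$.

This paper shows that, unless $\mathrm{NP}=\mathrm{RP}$, no such ranking exists. The result follows from a trade-off that applies to arbitrary rankings. Suppose that $2^{n^\rho}$ ranks are available, and that every subclass with at most $n^\alpha$ exceptions must inherit at least $n^\beta$ properties, where $0<\alpha,\beta<1$. A semi-tractable system can do this if $\alpha+\beta<1+\rho$. Unless $\mathrm{NP}=\mathrm{RP}$, it cannot if $\alpha+\beta>1+\rho$, and even tractability on Horn clauses is impossible if $\alpha+\beta>1+2\rho$. For polynomially many ranks the two boundaries coincide. We do not assume that the system treats defaults symmetrically.

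Section 2 recalls belief rankings and defines the two notions of tractability. Section 3 states the trade-off. Section 4 discusses earlier work, and Section 5 summarizes what is settled. The proofs are in the appendix.

## 2 Rankings and Tractability

A *database* $\Delta$ is a finite list of defaults $\varphi\xrightarrow{\delta}\psi$ with integer strengths $\delta\ge0$. An omitted strength is $0$. A world *verifies* the default if it satisfies $\varphi\wedge\psi$, and *falsifies* it if it satisfies $\varphi\wedge\neg\psi$. The *material counterpart* of the default is $\varphi\supset\psi$.

A *ranking* $\kappa$ maps worlds to non-negative integers and takes the value $0$. We write $\kappa(\phi)$ for the least rank of a model of $\phi$, and $\phi\models_\kappa\sigma$ if every model of $\phi$ of least rank satisfies $\sigma$.

**Definition 1 (CP Admissibility [Tan, 1994])** *A ranking is **admissible** if $\kappa(\varphi\wedge\neg\psi)>\kappa(\varphi\wedge\psi)+\delta$ for every default. It is **cp-admissible** if, in addition, $\kappa(\omega)>\kappa(\nu)+\delta$ whenever*

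1. *$\omega$ falsifies, and $\nu$ verifies, every default in a nonempty set of maximum strength $\delta$, and*
2. *each other default is verified by both worlds, falsified by both, or neither verified nor falsified by either.*

The direction of this inequality follows Tan's examples and proofs; his Definition 3 interchanges the two worlds.

A database is *consistent* if it has an admissible ranking. Every nonempty subset of a consistent database contains a *tolerated* default, one verified by a world that falsifies no default of the subset [Goldszmidt and Pearl, 1991].

A *system* assigns a ranking to each consistent database. As with $\bar\kappa$ and the ranking $\kappa^+$ of $Z^+$, we require that atoms not occurring in the database do not affect ranks. Such atoms may occur in the evidence.

**Definition 2 (Tractability)** *A **language** is a set of Boolean circuits (wffs with shared subformulas) that contains the literals and is closed under conjunction. A **query** in the language consists of a consistent database, evidence $\phi$ and a literal $\ell$, and asks whether $\phi\models_\kappa\ell$. The evidence, antecedents and material counterparts must belong to the language.*

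*A system is **Horn-tractable** if queries in the language of conjunctions of Horn clauses can be answered in polynomial time. It is **semi-tractable** if this holds for every language with a polynomial-time satisfiability test.*

## 3 Ranks, Exceptions and Inheritance

We measure inheritance on the database
$$\Delta_n=\{b\to f_1,\ \ldots,\ b\to f_n\},$$
which says that birds typically have each of $n$ properties. Let $R(n)$ be the number of distinct values of the ranking that a system assigns to $\Delta_n$. For $A\subseteq[n]=\{1,\dots,n\}$, the *subclass with exceptions* $A$ is
$$\phi_A=b\wedge\bigwedge_{i\in A}\neg f_i .$$

**Definition 3 (Inheritance Guarantee)** *The subclass $\phi_A$ **inherits** property $i$ if $\phi_A\models_\kappa f_i$. A system **guarantees** $(e,h)$ if, for all large $n$, every subclass with at most $e(n)$ exceptions inherits at least $h(n)$ properties.*

Under $\kappa^+$ a subclass with even one exception inherits nothing. Under a cp-admissible ranking every $\phi_A$ inherits all properties outside $A$. We first describe a family of rankings between these extremes.

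**Definition 4 (Block Rankings)** *Let $\Delta$ be consistent, with $n$ defaults of maximum strength $\delta^\ast$. Let $e\ge0$, $d\ge1$ and $L=e+d\le n$. List the defaults as $r_1,\dots,r_n$ so that $r_i$ is tolerated by $\{r_i,\dots,r_n\}$. Cut the list into $L$ blocks of at least $\lfloor n/L\rfloor$ defaults each. For a world $\omega$:*

- *$z(\omega)$ is the largest index of a falsified default, or $0$ if there is none;*
- *$v(\omega)\in\{0,1\}^L$ has a $1$ for each block that contains a falsified default.*

*Let $\tau(v)$ be the binary number obtained from $v$ by clearing all bits after its $d$-th zero, if it has one. The first bit is the most significant. The **block ranking** is*
$$\kappa_{e,d}(\omega)=(\delta^\ast+1)\bigl(2^Lz(\omega)+\tau(v(\omega))\bigr).$$

For example, take $\Delta_6$ with $e=2$, $d=1$ and blocks $\{1,2\},\{3,4\},\{5,6\}$. Two exceptions cannot touch all three blocks, and the first untouched block is inherited. A bird lacking $f_1$ and $f_5$ is thus still believed to have $f_3$ and $f_4$.

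**Theorem 1 (Block Rankings)** *Let $e$ and $d$ be computable in time polynomial in $n$. The rankings $\kappa_{e,d}$ are admissible and take at most $\min(2^n,(n+1)^{d+1})$ values. They form a semi-tractable system that guarantees $(e,\ d\lfloor n/(e+d)\rfloor)$. The ranking $\kappa_{0,n}$ is cp-admissible.*

Table 1: Four rankings of $\Delta_n$.

| Ranking | Ranks | Inherited with $e\ge1$ exceptions | Semi-tractable |
|---|---|---|---|
| $\kappa^+$ | $2$ | $0$ | yes |
| $\kappa_{e,1}$ | at most $(n+1)^2$ | at least $\lfloor n/(e+1)\rfloor$ | yes |
| $\kappa_{0,n}$ | $2^n$ | $n-e$ | yes |
| $\bar\kappa$ | $n+1$ | $n-e$ | no, unless $\mathrm{NP}=\mathrm{RP}$ |

The ranking $\kappa_{e,1}$ looks wasteful, since it may give up a whole block because of one exception. Our main theorem shows that a loss of this order is unavoidable. From now on $0<\alpha,\beta<1$ and $\rho>0$ are constants.

**Theorem 2 (Horn Bound)** *Let $\alpha+\beta>1+2\rho$. If a Horn-tractable system guarantees $(n^\alpha,n^\beta)$ and has $R(n)\le2^{n^\rho}$ for all large $n$, then $\mathrm{NP}=\mathrm{RP}$.*

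The difficulty is that we know nothing about how the system orders the worlds, so our reduction adapts to the system's answers. It repeatedly hides a satisfiability problem in the evidence. Either the answer solves the problem, or it reveals two large families of subclasses whose ranges of ranks share at most an endpoint. Moving to one of them at random halves the expected range. With few ranks this cannot continue for long without violating the guarantee.

**Corollary 1 (Polynomially Many Ranks)** *A Horn-tractable system with polynomially bounded $R(n)$ that guarantees $(n^\alpha,n^\beta)$ exists if $\alpha+\beta<1$. Unless $\mathrm{NP}=\mathrm{RP}$, none exists if $\alpha+\beta>1$.*

**Corollary 2 (Cost of the CP Conditions)** *Let $0<\epsilon<1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, every Horn-tractable system with cp-admissible rankings has $R(n)>2^{n^{1/2-\epsilon}}$ for infinitely many $n$.*

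Semi-tractability lets us use a language wider than Horn clauses. The block rankings then have optimal exponents for every $\rho$.

**Theorem 3 (Semi-tractable Systems)**

1. *If $\alpha+\beta<1+\rho$, some semi-tractable system with admissible rankings guarantees $(n^\alpha,n^\beta)$ and has $R(n)\le2^{n^\rho}$ for all large $n$.*
2. *If $\alpha+\beta>1+\rho$, no semi-tractable system meets both bounds, unless $\mathrm{NP}=\mathrm{RP}$.*
3. *Let $\epsilon>0$. Unless $\mathrm{NP}=\mathrm{RP}$, every semi-tractable system with cp-admissible rankings has $R(n)>2^{n-n^\epsilon}$ for infinitely many $n$.*

Many systems add up penalties for falsified defaults. Call a system *additive* if, for each $n$, there are positive weights $w_1,\dots,w_n$ such that the rank of every $b$-world for $\Delta_n$ is the total weight of the defaults it falsifies. For these systems the nearly optimal bound holds already on Horn clauses.

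**Theorem 4 (Additive Systems)** *Let $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every Horn-tractable additive system has $R(n)>2^{n-n^\epsilon}$ for infinitely many $n$.*

## 4 Related Work

The loss of inheritance is also called the drowning problem [Benferhat et al., 1993]. Its remedies have been analyzed one at a time. Goldszmidt and Pearl [1992] report that maximum entropy reasoning is NP-hard on Horn clauses. Nebel [1996] and Cayrol et al. [1996] classify schemes based on inclusion and on cardinality. Eiter and Lukasiewicz [2000], the closest earlier work, show that lexicographic, maximum entropy and conditional entailment remain intractable in Horn fragments, and they identify tractable subclasses.

Each of these reductions uses the definition of one particular ordering. The same method handles $\bar\kappa$, which counts exceptions on $\Delta_n$, so that minimizing it includes finding a minimum vertex cover. Our lower bounds instead cover every ranking with the stated number of values.

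Nebel [1996] also shows that revision of a linearly ordered Horn base is tractable. The ranking $\kappa_{0,n}$ is that scheme applied to a tolerance ordering, and we claim no novelty for it. Liberatore [2023] uses the exponential number of levels of lexicographic orders to compare the succinctness of representations. Our results show that exponentially many levels are also needed for tractability under the cp-conditions, unless $\mathrm{NP}=\mathrm{RP}$.

Lemma 3 below is a gap reduction for monotone circuits. Earlier reductions of this kind are surveyed by Guruswami et al. [2026]. We did not find the form we need among them, so we prove it in full. Two of its ideas are borrowed. Umans [1999] used dispersers to obtain gaps for circuits that compute monotone functions but may contain negations. Marx [2013] used a conjunction over hash functions, one of which is collision-free. The simulation of negation in Theorem 4 is that of Berkowitz [1982] for slice functions.

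## 5 Conclusion

Unless $\mathrm{NP}=\mathrm{RP}$, no choice among Tan's cp-admissible rankings retains both the few ranks and the tractability of $Z^+$. Under this assumption we have located the boundary for partial inheritance in two cases: semi-tractable systems, and Horn-tractable systems with polynomially many ranks.

One gap remains. For general Horn-tractable systems with $2^{n^\rho}$ ranks, we know only that the boundary for $\alpha+\beta$ lies between $1+\rho$ and $1+2\rho$. In particular, we have not determined whether the exponent $1/2$ in Corollary 2 can be raised to $1$.

## A Proofs

**Theorem 1 (Block Rankings)**

**Proof:** Toleration gives a world that verifies $r_i$ and has $z\le i-1$. Its rank is at most $(\delta^\ast+1)(2^Li-1)$, and is $0$ when $i=1$. Every world falsifying $r_i$ has rank at least $(\delta^\ast+1)2^Li$. Hence $\kappa_{e,d}$ is an admissible ranking. A rank is determined by the set of falsified defaults. It is also determined by $z$ and the positions of the first $d$ zeros of $v$. This gives both bounds on the number of values.

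Suppose $v<v'$ lexicographically. If their common prefix contains $d$ zeros, then $\tau(v)=\tau(v')$. Otherwise $\tau(v)<\tau(v')$. Thus $\tau$ is nondecreasing.

The list $r_1,\dots,r_n$ is found with $O(n^2)$ satisfiability tests. For satisfiable $\phi$, find the least $z$ such that $\phi$ is consistent with the material counterparts of $r_{z+1},\dots,r_n$, and conjoin them. Then visit the blocks in order, conjoining the material counterparts of a block whenever the result is satisfiable. This finds the least $z$ and, subject to it, the least $v$, and so computes $\kappa_{e,d}(\phi)$. A query is answered by comparing the ranks of $\phi\wedge\ell$ and $\phi\wedge\neg\ell$.

On $\Delta_n$, a set $A$ of at most $e$ exceptions misses at least $d$ blocks. Adding exceptions cannot lower $z$ or $\tau$. Adding one in the first $d$ missed blocks strictly raises $\tau$. So those blocks are inherited.

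Finally, for $e=0$ and $d=n$ the blocks are single defaults and $\tau$ clears nothing. Strictly enlarging the falsified set then raises the rank by at least $\delta^\ast+1$, which gives cp-admissibility. □

From here on the database is $\Delta_n$. Let $\omega_F$ be the $b$-world in which $f_i$ is false exactly for $i\in F$. Put
$$\lambda(A)=\kappa(\phi_A)=\min_{F\supseteq A}\kappa(\omega_F).$$
For every ranking, $\lambda$ is nondecreasing under inclusion, and
$$\phi_A\text{ inherits }i\iff\lambda(A\cup\{i\})>\lambda(A).\tag{1}$$
If $\kappa$ is cp-admissible, then $\lambda(F)=\kappa(\omega_F)$ and $\lambda$ is strictly increasing.

A Boolean function $g$ on sets is *monotone* if it accepts all supersets of each set it accepts. A *monotone circuit* uses only AND, OR and constants. Evidence *expresses* $g$ if its models, restricted to the atoms of $\Delta_n$, are exactly the $\omega_F$ with $g(F)=1$. Square brackets around a statement denote its truth value.

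**Lemma 1 (Queries)**

1. *Let $\phi$ express a monotone $g$ with $g([n])=1$. An accepted set of least $\lambda$ can be found with $n$ queries, each with evidence consisting of $\phi$ and literals.*
2. *Every monotone circuit is expressed by Horn evidence of linear size.*
3. *Whether $\lambda(F)\le\lambda(G)$ can be decided with $n$ Horn queries.*

**Proof:** (1) Visit the indices in any order. If the current evidence does not entail $f_i$, conjoin $\neg f_i$. This keeps the least rank unchanged and can only shrink the set of least-ranked models. Let $X$ be the set of indices conjoined. At the end every least-ranked model restricts to $\omega_X$. Since $g$ is monotone, $\lambda(X)\le\kappa(\omega_X)=\kappa(\phi)\le\lambda(F)$ for every accepted $F$.

(2) Give each gate $y$ an atom $a_y$, read as "$y$ is off". Use $f_i$ for the input $[i\in F]$, and new atoms for the other gates. For an AND gate $y$ write $a_x\supset a_y$ for each of its inputs $x$. For an OR gate write $\bigwedge_xa_x\supset a_y$. Assert the atoms of the constant-$0$ gates, the atom $b$, and the negation of the output atom. Once the $f_i$ are fixed, the definite clauses force exactly the atoms of the gates that are off. So the evidence can be satisfied exactly when the output is on.

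(3) Apply the procedure to $g(X)=[F\subseteq X]\vee[G\subseteq X]$, visiting $F$ first. The result contains $F$ exactly when some least-ranked model satisfies $\phi_F$, that is, when $\lambda(F)\le\lambda(G)$. □

We use the extractors of Guruswami, Umans and Vadhan [2009, Theorem 1.5] in the following form. For $k\ge4u$ there is a polynomial-time map
$$E:\{0,1\}^k\times\{0,1\}^{O(\log k)}\to\{0,1\}^{2u}$$
with this property: if $x$ is uniform on a set of at least $2^{4u}$ strings and the seed $y$ is independent and uniform, then $E(x,y)$ is within statistical distance $1/4$ of uniform.

We also use a consequence of Chebyshev's inequality. If pairwise independent events have probabilities summing to $\mu$, the probability that none occurs is at most $1/\mu$.

**Lemma 2 (Signatures)** *There is a constant $c$ with the following property. Let $2\le t\le n$, let $q=2^u$ satisfy $n\le q<2n$, and let $k\ge4u$. Each $x\in\{0,1\}^k$ can be assigned a set $\Sigma(x)\subseteq[n]$, computable in time polynomial in $k$ and $n$, so that*

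1. *$|\Sigma(x)|\le k^c\lceil n/t\rceil$;*
2. *each $S\subseteq[n]$ with $|S|\ge t$ is disjoint from $\Sigma(x)$ for fewer than $q^4$ strings $x$.*

**Proof:** Regard $[n]$ as a subset of the field $\mathbb F_q$. Fix $H\subseteq\mathbb F_q$ of size $\lceil2q/t\rceil\le4\lceil n/t\rceil$. Read each output of $E$ as a pair $(\xi,\zeta)\in\mathbb F_q^2$. Let $\Sigma(x)$ be the union of the sets $(\xi H+\zeta)\cap[n]$ over all seeds $y$, where $(\xi,\zeta)=E(x,y)$. There are $k^{O(1)}$ seeds, which gives (1) with an integer constant $c$.

For uniform $(\xi,\zeta)$, the images of the points of $H$ are uniform and pairwise independent. Since $|H||S|/q\ge2$, the set $\xi H+\zeta$ misses $S$ with probability at most $1/2$. If $q^4$ strings had signatures missing $S$, choosing $x$ uniformly among them would give this event probability $1$ under $E(x,y)$. That contradicts the extractor property. □

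**Lemma 3 (Gap)** *Take the parameters of Lemma 2, let $m\le n$, and put $s=k^{c+1}\lceil n/t\rceil$. From a wff $\chi$ on $k$ variables one can construct, in time polynomial in $|\chi|$, $k$ and $n$, a monotone circuit $g$ on subsets of $[m]$ such that*

1. *if $\chi$ is satisfiable, $g$ accepts a set of size at most $s$;*
2. *if $g$ accepts a set that omits at least $t$ elements of $[m]$, then $\chi$ is satisfiable.*

**Proof:** Identify $k$-bit strings with integers, bit $i$ having value $2^{i-1}$. Say that $F\subseteq[m]$ *covers* $x$ if $\Sigma(x)\cap[m]\subseteq F$. Define $X_0=\{0\}$ and
$$X_i=\{\,y=x+a2^{i-1}\ :\ x\in X_{i-1},\ a\in\{0,1\},\ F\text{ covers }y\,\}.$$
The circuit will store these sets in hash tables.

*Registers.* A register has $2k$ wires, one for each position and bit value. The code $\langle x\rangle$ turns on just the $k$ wires describing $x$. The empty register $\mathbf0$ has all wires off. Every circuit $C(x)$ has a monotone version $\hat C$ on a register, with $\hat C(\langle x\rangle)=C(x)$ and $\hat C(\mathbf0)=0$. To build it, compute each gate and its complement by De Morgan's laws, and conjoin the output with the OR of the two wires of position $1$.

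For $i\le k$ and $a\in\{0,1\}$, let $y(x)$ be $x$ with bit $i$ set to $a$. For $j\in[m]$, let $N_j(x)=[j\notin\Sigma(y(x))]$. Define a monotone circuit $T_{i,a}(Q,F)$, whose output is a register, as follows. Apply to the register $Q$ the monotone versions of the $2k$ circuits computing $\langle y(x)\rangle$, and conjoin each result with
$$\bigwedge_{j\in[m]}\bigl([j\in F]\vee\hat N_j(Q)\bigr).$$
Then $T_{i,a}(\langle x\rangle,F)$ is $\langle y(x)\rangle$ if $F$ covers $y(x)$, and is $\mathbf0$ otherwise. Also $T_{i,a}(\mathbf0,F)=\mathbf0$.

*Tables.* For a prime $p$, define registers $Q_{i,z}$ for $0\le i\le k$ and $z\in\mathbb Z_p$. Put $Q_{0,0}=\langle0\rangle$ and $Q_{0,z}=\mathbf0$ for $z\ne0$. Taking OR wire by wire, put
$$Q_{i,z}=T_{i,0}(Q_{i-1,z},F)\ \vee\ T_{i,1}(Q_{i-1,\,z-2^{i-1}},F).\tag{2}$$
Let $g_p=\bigvee_z\hat\chi(Q_{k,z})$. Let $g$ be the conjunction of the $g_p$ over the first $kq^8$ primes. These primes are polynomially bounded, so the construction takes polynomial time.

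*Proof of (1).* By monotonicity and induction on $i$, if $x\in X_i$ then all wires of $\langle x\rangle$ are on in $Q_{i,\,x\bmod p}$, for every $p$. Let $x$ satisfy $\chi$, and take
$$F=[m]\cap\bigcup_{i=1}^k\Sigma(x\bmod2^i).$$
Then $|F|\le s$ and $x\in X_k$. As $\hat\chi$ is monotone, every $g_p$ accepts $F$.

*Proof of (2).* Suppose that $g$ accepts $F$ and that $F$ omits at least $t$ elements. By Lemma 2, $F$ covers fewer than $q^4$ integers. The difference of two distinct ones has fewer than $k$ prime divisors. So one of our primes $p$ gives all covered integers distinct residues.

For this $p$ we claim that $Q_{i,z}=\langle x\rangle$ if some $x\in X_i$ has residue $z$, and that $Q_{i,z}=\mathbf0$ otherwise. This is true for $i=0$. If it holds for $i-1$, each term in (2) is either $\mathbf0$ or the code of a member of $X_i$ with residue $z$. Every such member is produced by one of the terms, and there is at most one such member. The claim follows. Since $g_p(F)=1$, some member of $X_k$ satisfies $\chi$. □

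**Theorem 2 (Horn Bound)**

**Proof:** By slightly decreasing $\alpha,\beta$ and increasing $\rho$, we may take them rational. We give a randomized polynomial-time test for satisfiability of a wff $\chi$ on $k$ variables. Dummy variables let us assume that $k$ is large. Fix an integer $\gamma>(c+1)/(\alpha+\beta-1-2\rho)$, and put
$$n=k^\gamma,\qquad D=\lceil n^\rho\rceil+2,\qquad t=\lfloor n^\beta/D\rfloor,\qquad s=k^{c+1}\lceil n/t\rceil .$$
We have $\beta>2\rho$ and $Ds=O(k^{c+1}n^{1+2\rho-\beta})$. So for large $k$, Lemma 3 applies and
$$Ds\le n^\alpha,\qquad D(t-1)<n^\beta,\qquad n-n^\alpha-n^\beta\ge s.\tag{3}$$

*The algorithm.* Maintain sets $A\subseteq B$, initially $\emptyset$ and $[n]$, for up to $D$ rounds. In each round let $m=|B\setminus A|$ and build the circuit $g$ of Lemma 3. Reject if $g([m])=0$. Otherwise make up to $n$ independent trials of the following steps.

1. Choose a uniform bijection $\pi:[m]\to B\setminus A$. Independently, form $G$ by adding a uniform $s$-subset of $B\setminus A$ to $A$.
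2. Using Lemma 1, find a set $X$ of least $\lambda$ accepted by the monotone circuit
$$g'(X)=[A\subseteq X]\wedge g(\{j:\pi(j)\in X\}).$$
Put $F=X\cap B$. This is also an accepted set of least $\lambda$.
3. If $|B\setminus F|\ge t$, accept $\chi$ and stop.
4. If $\lambda(F)\le\lambda(G)$, toss a fair coin, replace $(A,B)$ by $(A,F)$ or by $(G,B)$ accordingly, and end the round.

Reject if all $n$ trials of a round fail, or if $D$ rounds are completed.

A round either adds $s$ elements to $A$ or removes at most $t-1$ from $B$. By (3), we always have
$$|A|\le n^\alpha,\qquad n-|B|<n^\beta,\qquad m\ge s.\tag{4}$$
The algorithm runs in polynomial time, and by Lemma 3(2) it never accepts an unsatisfiable $\chi$. Assume now that $\chi$ is satisfiable.

*Trials succeed often.* By Lemma 3(1) and monotonicity, $g$ accepts a set $P$ of size exactly $s$. The sets $A\cup\pi(P)$ and $G$ are independent and identically distributed. So with probability at least $1/2$,
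$$\lambda(F)\le\lambda(A\cup\pi(P))\le\lambda(G),$$
and the trial either accepts or ends the round. The probability that some round exhausts its trials is therefore at most $D2^{-n}$.

*The rounds are unlikely to be completed.* Let $w(A,B)$ be the number of values of $\kappa$ in the interval $(\lambda(A),\lambda(B)]$. When the coin is tossed we have $\lambda(A)\le\lambda(F)\le\lambda(G)\le\lambda(B)$, and hence
$$w(A,F)+w(G,B)\le w(A,B).$$
Let $Z_j$ be the value of $w$ after round $j$, or $0$ if that round is not completed. The inequality gives $\mathbb E Z_j\le\mathbb E Z_{j-1}/2$. Thus $\mathbb E Z_D\le R(n)2^{-D}\le1/4$.

On the other hand, (4) and the guarantee show that $\phi_A$ always inherits some $i\in B$. By (1), $\lambda(B)\ge\lambda(A\cup\{i\})>\lambda(A)$, so $w(A,B)\ge1$. Hence all $D$ rounds are completed with probability at most $1/4$.

The algorithm thus accepts with probability at least $3/4-D2^{-n}\ge1/2$, and satisfiability is in RP. □

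**Corollaries 1 and 2**

**Proof:** If $\alpha+\beta<1$, increase $\alpha$ slightly to make it rational, and use $\kappa_{e,1}$ with $e=\lfloor n^\alpha\rfloor$. If $\alpha+\beta>1$, apply Theorem 2 with a sufficiently small $\rho$. For Corollary 2, a cp-admissible system guarantees $(n^\alpha,n^\beta)$ with $\alpha=\beta=1-\epsilon/2$. Apply Theorem 2 with $\rho=1/2-\epsilon$. □

**Theorem 3 (Semi-tractable Systems)**

**Proof:** As before, we may take the exponents rational. For (1), choose a rational $\rho'$ with
$$\max(0,\alpha+\beta-1)<\rho'<\min(\rho,\alpha).$$
For large $n$ use $\kappa_{e,d}$ with $e=\lfloor n^\alpha\rfloor$ and $d=\lceil n^{\rho'}\rceil$. Then $(n+1)^{d+1}\le2^{n^\rho}$, and $\Omega(n^{1+\rho'-\alpha})$ properties are inherited, which is eventually at least $n^\beta$.

For (2) and (3), suppose that a system contradicts the statement. Call a circuit *antitone* if making an atom true never raises its value. Conjunctions of Horn clauses and antitone circuits have a polynomial-time satisfiability test: compute the least model of the Horn clauses, if there is one, and evaluate the circuits on it. So the system answers queries in this language in polynomial time. (Only the circuits in (5) below are needed. Labelled with the data they are built from, they can also be recognized in polynomial time.)

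Given $\chi$ on $k$ variables, put $n=k^\gamma$, with an integer $\gamma\ge1/\rho$ in case (2) and $\gamma\ge2/\epsilon$ in case (3). For each value $r$ of $\lambda$, let $M_r$ consist of the inclusion-maximal sets $F$ with $\lambda(F)\le r$. Call $r$ *thin* if $|M_r|<2^{k+2}$. The families $M_r$ of thin values contain at most $2^{k+2}R(n)$ sets in all. Every set $A$ lies in some $B\in M_{\lambda(A)}$, and then $\lambda(B)=\lambda(A)$.

In case (2), form $A$ from $\lfloor n^\alpha\rfloor$ independent uniform draws from $[n]$. By (1), the set $B$ omits every property inherited by $\phi_A$, so $|B|\le n-n^\beta$. A fixed set of at most this size contains $A$ with probability at most $\exp(-\lfloor n^\alpha\rfloor n^{\beta-1})$. Therefore
$$\Pr[\lambda(A)\text{ is thin}]\le2^{k+2+n^\rho}\exp(-\lfloor n^\alpha\rfloor n^{\beta-1})=o(1).$$

In case (3), choose $A\subseteq[n]$ uniformly. Here $B=A$, since $\lambda$ is strictly increasing. The probability of a thin value is at most $2^{k+2}R(n)2^{-n}\le2^{k+2-n^\epsilon}=o(1)$.

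In either case put $r=\lambda(A)$. Identify sets with vectors and choose a uniform affine map $\eta:\mathbb F_2^n\to\mathbb F_2^k$. Define
$$g(F)=[\lambda(F)>r]\ \vee\ \bigl([F\in M_r]\wedge\chi(\eta(F))\bigr).\tag{5}$$
This function is monotone, because every proper superset of an accepted set has $\lambda>r$. The system is Horn-tractable, so by Lemma 1(3) we can evaluate $g$ in polynomial time, comparing $F$ and its one-element extensions with $A$. We can therefore construct a circuit for $g$, possibly with negations. It is antitone in the atoms $f_i$, and together with $b$ it expresses $g$.

Reject if $g([n])=0$. Otherwise find an accepted set $X$ of least $\lambda$, and accept exactly if $\eta(X)$ satisfies $\chi$. An unsatisfiable $\chi$ is never accepted.

Suppose that $x$ satisfies $\chi$ and that $r$ is not thin. The events $\eta(F)=x$ for $F\in M_r$ are pairwise independent, and their probabilities sum to at least $4$. So one of them occurs with probability at least $3/4$. In that event $\lambda(X)\le r$, and (5) forces $\eta(X)$ to satisfy $\chi$. Hence $\mathrm{NP}=\mathrm{RP}$. □

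**Theorem 4 (Additive Systems)**

**Proof:** Beimel and Weinreb [2006] proved that every threshold function of $n$ variables with positive weights has a monotone circuit of size polynomial in $n$, whatever the weights. This applies to $U_r(F)=[\lambda(F)\ge r]$, since $\lambda(F)=\sum_{i\in F}w_i$.

Suppose that $R(n)\le2^{n-n^\epsilon}$ for all large $n$. Given $\chi$ on $k$ variables, choose $n$ and $\eta$ as in case (3) above. Some value $r$ is taken by at least $2^{n^\epsilon}\ge2^{k+2}$ sets. Take monotone circuits for $U_r$ and $U_{r+1}$ as advice.

If $\lambda(F)=r$, then $i\notin F$ holds exactly when $U_r(F\setminus\{i\})=1$. Push the negations of a circuit for $\chi(\eta(F))$ to its inputs, and replace each negated input by this monotone expression. The result is a monotone circuit $C$ that agrees with $\chi(\eta(F))$ whenever $\lambda(F)=r$.

Put $g=U_{r+1}\vee(U_r\wedge C)$, and reject if $g([n])=0$. Otherwise, by Lemma 1, Horn queries find an accepted set $X$ of least $\lambda$. Accept if $\eta(X)$ satisfies $\chi$. When $\chi$ is satisfiable, pairwise independence shows that $g$ accepts a set of value $r$ with probability at least $3/4$, and then the test succeeds. Amplifying the success probability and fixing the random bits as further advice gives $\mathrm{NP}\subseteq\mathrm{P/poly}$. □

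## References

- A. Beimel and E. Weinreb. Monotone circuits for monotone weighted threshold functions. *Information Processing Letters* 97, 2006.
- S. Benferhat, C. Cayrol, D. Dubois, J. Lang and H. Prade. Inconsistency management and prioritized syntax-based entailment. *IJCAI*, 1993.
- S. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.
- C. Cayrol, M.-C. Lagasquie-Schiex and T. Schiex. Non-monotonic reasoning: from complexity to algorithms. Report IRIT 96.07R, 1996.
- T. Eiter and T. Lukasiewicz. Default reasoning from conditional knowledge bases: complexity and tractable cases. *Artificial Intelligence* 124(2), 2000.
- M. Goldszmidt and J. Pearl. System $Z^+$: a formalism for reasoning with variable-strength defaults. *AAAI*, 1991.
- M. Goldszmidt and J. Pearl. Reasoning with qualitative probabilities can be tractable. *UAI*, 1992. arXiv:1303.5406.
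- V. Guruswami, B. Lin, X. Ren and X. Zheng. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.
- V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56(4), 2009.
- P. Liberatore. Representing states in iterated belief revision. arXiv:2305.09200, 2023.
- D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences* 79(1), 2013.
- B. Nebel. How hard is it to revise a belief base? Report 83, Universität Freiburg, 1996.
- S.-W. Tan. Exceptional subclasses in qualitative probability. *UAI*, 1994. arXiv:1302.6848.
- C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.
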